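\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\h}{\mathbf{h}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\AGG}{\mathrm{AGG}}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}

\title{Six Link Predictors Meet One Torus:\\ a Short Proof of the Expressiveness of SP4LP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) distinguish more links when they read the node embeddings along a shortest path in order. Ferrini et al.\ state this as a theorem about their model SP4LP: it is strictly more expressive than pure GNNs, NCN and two forms of GDGNN, and it is dominated by neither Neo-GNN nor BUDDY. Their argument uses four simulations, four separating examples and an earlier theorem on NCN. We give a self-contained proof from one counting identity and one example. The example is a two-colored torus in which two links have shortest paths colored $0011$ and $0101$, and all six baselines confuse them. We also make explicit a convention that the original argument needs for vertical GDGNN: a node shared by several shortest paths is pooled only once. The same torus shows that, for sum pooling, this part of the theorem is false without the convention.
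\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) compute embeddings of nodes, while link prediction needs embeddings of pairs. Combining the two endpoint embeddings loses the position of one endpoint relative to the other~\cite{zhang}. Many models therefore add a third input. NCN~\cite{wang} pools the embeddings of common neighbors, GDGNN~\cite{kong} pools those of nodes on shortest paths, and Neo-GNN~\cite{yun} and BUDDY~\cite{chamberlain} measure neighborhood overlap.

In SP4LP, introduced by Ferrini, Lachi, Longa, Lepri and Passerini~\cite{ferrini}, the third input comes from a sequence model applied along shortest paths. Their main result~\cite[Theorem 4.5]{ferrini} compares SP4LP with six baselines. Four of the comparisons each receive their own simulation and their own example. The other two are deduced from~\cite[Theorem 2]{wang}.

\begin{figure}[ht]
\centering
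$\begin{array}{rccccl}
v'\rightarrow & \boxed{1} & 1 & 0 & 0 & \\[3pt]
              & \boxed{0} & 0 & 1 & 1 & \\[3pt]
              & \boxed{1} & 1 & 0 & 0 & \\[3pt]
u\rightarrow  & \boxed{0} & \boxed{0} & \boxed{1} & \boxed{1} & \leftarrow v
\end{array}$
\caption{Four copies of this block color the $8\times8$ torus. The shortest paths from $u$ to $v$ and from $u$ to $v'$ differ only in the order of their two inner colors.}
\label{fig:torus}
\end{figure}

In this paper we treat the baselines together, in two steps.

The first step is \textbf{one example for all six separations}, shown in Figure~\ref{fig:torus}. Message passing learns nothing about a node of this graph beyond its color. Pooling cannot see the order of the two inner colors. Overlap statistics cannot help either, because the diagonal reflection of the uncolored torus exchanges the two links. A sequence model, however, sees one color change on one path and three on the other.

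The second step is \textbf{one identity for all four inclusions}. Expressiveness is defined one pair of links at a time, so there is no need to reproduce a baseline's pooling function or decoder. If two pooled multisets differ, then some vector occurs in them a different number of times, and SP4LP can count its occurrences.

Neither step uses a result from the literature.

\section{Preliminaries}

We use the notions of~\cite{ferrini} and write $\ms{\cdot}$ for multisets.

\begin{definition}[\textit{graph and links}]
A \textbf{graph} $G=(V,E,\mathbf{X}^0)$ is finite, simple and undirected, and carries a feature vector at each node. We write $\mathbf{A}$ for its adjacency matrix, $N(w)$ for the neighborhood of $w$, and $d(u,v)$ for the distance, which may be infinite. A \textbf{link} is any ordered pair of nodes. Two links are \textbf{automorphic} if a permutation of $V$ that preserves edges and features takes the endpoint set of one to that of the other.
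\end{definition}

\begin{definition}[\textit{GNN}]
A \textbf{GNN} starts from the node features and applies finitely many layers. Each layer replaces the vector at a node by a function of that vector and of the multiset of vectors at its neighbors. The final vector at $w$ is its \textbf{embedding} $\h_w$.
\end{definition}

\begin{definition}[\textit{more expressive}]
A \textbf{model} is a class of functions that assign a vector to each link of a graph. It \textbf{separates} two links if one of its functions takes different values on them. A model $\mathcal{M}_2$ is \textbf{more expressive} than $\mathcal{M}_1$ if, in every graph, it separates every pair of non-automorphic links that $\mathcal{M}_1$ separates. It is \textbf{strictly more expressive} if, in addition, it separates some non-automorphic pair that $\mathcal{M}_1$ does not.
\end{definition}

\section{Related Work}

The only earlier proof of the theorem that we know is the one in~\cite[Appendix A]{ferrini}. Our argument draws on it and on two other lines of work.

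\textbf{Comparing Link Representation Models.}
Wang et al.~\cite{wang} describe link encoders as pooling over a set of nodes determined by the link, and we adopt this view. They also separate NCN from Neo-GNN and BUDDY using two links that become symmetric once features are ignored. Our diagonal reflection is an instance of their idea. Lachi et al.~\cite{lachi} place neighborhood-based link models in a common framework.

\textbf{Shortest Paths as Sets and as Sequences.}
The horizontal and vertical GDGNN encoders are due to Kong et al.~\cite{kong}. Reading chosen positions of a path, and swapping two inner nodes to defeat horizontal GDGNN, are ideas of Ferrini et al.~\cite{ferrini}. Their two GDGNN examples are path patterns in which the required equalities of embeddings are assumed. The vertical pattern, read literally, cannot occur. It asks for unique shortest paths $(u,a,x,b,v)$ and $(u',a,y,b,v')$ with $x\ne y$, but then $(u,a,y,b,v)$ is a second shortest path from $u$ to $v$. In contrast, our example is an explicit graph in which the equalities hold for every GNN, and the swap alone defeats both encoders.

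\textbf{Perfect Colorings.}
A coloring is perfect, or equitable, if the color of a node determines the multiset of colors of its neighbors. Message passing cannot refine such a coloring, by the induction that bounds GNNs by the Weisfeiler--Lehman test~\cite{morris,xu}. Perfect colorings of the square grid are well studied~\cite{axenovich,krotov}, and we claim no novelty for the coloring itself.

\section{SP4LP: One Example and One Count for Six Comparisons}

We first define the seven models and then state the results.

\begin{definition}[\textit{shortest paths}]
If $k=d(u,v)$ is finite, $\mathcal{P}(u,v)$ is the set of \textbf{shortest paths} $P=(P_0,\dots,P_k)$ from $u$ to $v$ together with those from $v$ to $u$. If $k=\infty$, its only element is the fallback sequence $(u,v)$. A fixed deterministic routine picks one element $\pi(u,v)\in\mathcal{P}(u,v)$.
\end{definition}

\begin{definition}[\textit{SP4LP}]\label{def:sp}
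The model \textbf{SP4LP} consists of the functions
\begin{equation}
\rho\Big(\h_u,\ \h_v,\ \AGG\,\ms{\phi(\h_{P_0},\h_{P_1},\dots)\mid P\in\mathcal{R}}\Big),
\end{equation}
where the GNN, the sequence encoder $\phi$, the aggregator $\AGG$ and the readout $\rho$ may be chosen freely. The aggregator ranges over a set $\mathcal{R}\subseteq\mathcal{P}(u,v)$ given by one of three rules:
\begin{itemize}
\item \emph{all} keeps every path;
\item \emph{one} keeps only $\pi(u,v)$;
\item \emph{distinct} keeps one path for each node that occurs as $P_1$.
\end{itemize}
If $\mathcal{P}(u,v)$ has a single element, every rule keeps it.
\end{definition}

The rules correspond to the three uses of $\AGG$ in the proof in~\cite{ferrini}. The first two are explicit there. The third is implicit: that proof identifies pooling across paths with pooling over a set of nodes, which requires discarding repeated nodes. Section~\ref{sec:vertical} shows that this convention cannot be dropped. As usual, scalar outputs are padded with zeros when a vector is needed.

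\begin{definition}[\textit{pooling baselines}]
The four \textbf{pooling baselines} compute functions of the form
\begin{equation}\label{eq:pool}
g\big(\h_u,\ \h_v,\ d(u,v),\ \ms{\h_w\mid w\in S}\big).
\end{equation}
The set $S$ is empty if $d(u,v)=\infty$. Otherwise it is:
\begin{itemize}
\item empty, for \textbf{pure GNNs};
\item $N(u)\cap N(v)$, for \textbf{NCN};
\item the set of nodes of $\pi(u,v)$, for set-based \textbf{horizontal GDGNN};
\item $\{w\in N(u)\cup N(v)\mid d(u,w)+d(w,v)=d(u,v)\}$, for degree-free \textbf{vertical GDGNN}.
\end{itemize}
Pure GNNs and NCN do not use the argument $d(u,v)$.
\end{definition}

The function $g$ absorbs the pooling operation, the decoder and any distance cutoff. When SP4LP is compared with NCN, both evaluate $(u,v)$ in the graph with the edge $uv$ deleted, as stipulated in~\cite{ferrini}.

\begin{definition}[\textit{structural baselines}]
\textbf{Neo-GNN} and \textbf{BUDDY} compute functions of the form
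\begin{equation}\label{eq:struct}
g\big(\h_u,\ \h_v,\ s(\mathbf{A},u,v)\big).
\end{equation}
For Neo-GNN, $s$ lists sums $\sum_w(\mathbf{A}^a)_{uw}(\mathbf{A}^b)_{vw}f(\deg w)$. For BUDDY, $s$ counts nodes according to their distances from $u$ and $v$.
\end{definition}

These are the formulations in~\cite{wang}, on which~\cite{ferrini} relies. In particular, the counts of BUDDY are exact. We use only that $s$ ignores node features and is invariant under relabeling of the nodes.

\begin{proposition}\label{prop:torus}
There is a graph with two non-automorphic links that SP4LP separates, under each of the three rules, and that none of the six baselines separates.
\end{proposition}

The links are those of Figure~\ref{fig:torus}. Appendix~\ref{app:proofs} checks that they give the same arguments to $g$ in \eqref{eq:pool} and in \eqref{eq:struct}. This supplies every separation in the main theorem.

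\begin{theorem}[Ferrini et al.~\cite{ferrini}]\label{thm}
SP4LP is strictly more expressive than each of the following: pure GNNs, NCN, set-based horizontal GDGNN and degree-free vertical GDGNN. Neo-GNN is not more expressive than SP4LP, and neither is BUDDY.
\end{theorem}

For the four inclusions, we let $\phi$ count the occurrences of one vector at chosen positions of a path, and we sum over paths. The details are also in Appendix~\ref{app:proofs}.

\subsection{Further comparison with vertical GDGNN}\label{sec:vertical}

The rule \emph{distinct} is needed only for the inclusion of vertical GDGNN. The next proposition, which plays no part in the proof of Theorem~\ref{thm}, describes what happens without it.

\begin{proposition}\label{prop:vertical}
Restrict SP4LP to the rules \emph{all} and \emph{one}.
\begin{enumerate}
\item[(i)] It remains strictly more expressive than vertical GDGNN with any pooling that ignores multiplicities, such as the maximum.
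\item[(ii)] It is not more expressive than vertical GDGNN with sum pooling.
\end{enumerate}
\end{proposition}

The reason for (ii) is that sequences of embeddings do not reveal whether two paths share a node. Thus, if $\AGG$ is read as having no means of discarding repeated nodes, the vertical claim of~\cite{ferrini} is false for sum pooling. The other five comparisons do not depend on this reading.

\section{Conclusion}

We derived the expressiveness theorem for SP4LP from one counting identity and one pair of links. This pair is confused by all six baselines at every depth and width, and it is separated by reading a single shortest path.

\textbf{Limitations.} Like the original theorem, our results concern function classes and say nothing about training. The example uses one binary node feature. The theorem allows this, although the example for NCN in~\cite{ferrini} has constant features.

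\textbf{Future work.} It would be useful to know the smallest graph with the property in Proposition~\ref{prop:torus}, with and without node features.

\appendix

\section{Proofs}\label{app:proofs}

\noindent\textbf{Proposition~\ref{prop:torus}.} There is a graph with two non-automorphic links that SP4LP separates, under each of the three rules, and that none of the six baselines separates.

\begin{proof}
Take the torus on $\mathbb{Z}_8\times\mathbb{Z}_8$, where $(i,j)$ is adjacent to $(i\pm1,j)$ and $(i,j\pm1)$. The feature of $(i,j)$ is its color
\[
c(i,j)=\big(\lfloor i/2\rfloor+j\big)\bmod 2 .
\]
Every node has one neighbor of its own color and three of the other color. By induction on the layers, in every GNN the embedding of a node depends only on its color.

Let $u=(0,0)$, $v=(3,0)$ and $v'=(0,3)$. Both $(u,v)$ and $(u,v')$ are at distance $3$, so there is no queried edge to delete. Up to orientation, each has a unique shortest path, the straight one. The colors along these paths are $0011$ and $0101$.

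\begin{itemize}
\item \underline{No baseline separates the two links.} They have the same endpoint embeddings and the same distance. For both links, the multiset of colors on $S$ is empty for pure GNNs and NCN, is $\ms{0,0,1,1}$ for horizontal GDGNN, and is $\ms{0,1}$ for vertical GDGNN. So all arguments in \eqref{eq:pool} agree. The reflection $(i,j)\mapsto(j,i)$ preserves $\mathbf{A}$, fixes $u$ and sends $v$ to $v'$. So all arguments in \eqref{eq:struct} agree as well.

\item \underline{SP4LP separates the two links.} Take $\h_w=c(w)$, let $\phi$ count the color changes along a path, let $\AGG$ be the mean, and let $\rho$ return its third argument. Under each rule the outputs are $1$ and $3$.
\end{itemize}
An automorphism preserves the number of color changes along the unique shortest path, so the links are not automorphic.
\end{proof}

\noindent\textbf{Theorem~\ref{thm}.} SP4LP is strictly more expressive than each of the following: pure GNNs, NCN, set-based horizontal GDGNN and degree-free vertical GDGNN. Neo-GNN is not more expressive than SP4LP, and neither is BUDDY.

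\begin{proof}
By Proposition~\ref{prop:torus}, only the four inclusions remain. Suppose that a pooling baseline separates two links. Then they differ in some argument of \eqref{eq:pool}. Give SP4LP the same GNN.

If an endpoint embedding differs, let $\rho$ return it. This settles pure GNNs. Otherwise let $\rho$ return its third argument.

If the distances differ, use the rule \emph{all} and let $\phi$ return the number of nodes in its input. The resulting multiset determines the distance $k$, so a suitable $\AGG$ separates the links. Indeed, its entries equal $k+1$ for finite $k$, and it is $\ms{2,2}$ for $k=1$ but $\ms{2}$ for $k=\infty$.

In the remaining case the links have the same distance $k$, and for some vector $\z$ they differ in
\[
n_{\z}=\big|\{w\in S\mid \h_w=\z\}\big| .
\]
Here $k$ is finite, since otherwise both sets $S$ are empty. If $k=0$, then $S$ is $\emptyset$, $\{u\}$ or $N(u)$, so one more GNN layer makes $n_{\z}$ the embedding of $u$, and the first case applies. For $k\ge1$, choose a rule and a set $I$ of positions as follows.
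\begin{center}
\begin{tabular}{llll}
\toprule
Baseline & Rule & Positions $I$ & $m$\\
\midrule
NCN & \emph{all} & $\{1\}$ if $k=2$, otherwise $\emptyset$ & $2$\\
Horizontal GDGNN & \emph{one} & $\{0,\dots,k\}$ & $1$\\
Vertical GDGNN & \emph{distinct} & $\{1\}$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
In each row, the map $(P,i)\mapsto P_i$ sends $\mathcal{R}\times I$ onto $S$ and takes each value exactly $m$ times. For NCN the queried edge is absent, so common neighbors exist only when $k=2$, and each is the middle node of two oriented paths. For horizontal GDGNN the nodes of a path are distinct. For vertical GDGNN, $S=\{P_1\mid P\in\mathcal{P}(u,v)\}$, because $\mathcal{P}(u,v)$ contains both orientations.

Let $\phi$ count the positions in $I$ that carry $\z$, and let $\AGG$ be the sum. Then SP4LP outputs
\[
\sum_{P\in\mathcal{R}}\ \sum_{i\in I}\mathbf{1}[\h_{P_i}=\z]\;=\;m\,n_{\z},
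\]
which differs between the two links.
\end{proof}

The indicator can be implemented by a ReLU network. Only finitely many embeddings occur for the two links, and on them $\mathbf{1}[\h=\z]=\max(0,\,1-\|\h-\z\|_1/\varepsilon)$ for all small $\varepsilon>0$.

\section{Repeated Nodes in Vertical GDGNN}

\begin{proof}[Proof of Proposition~\ref{prop:vertical}]
(i) Follow the proof of Theorem~\ref{thm}. Since the pooling ignores multiplicities, in the last case we can choose $\z$ so that $n_{\z}=0$ for exactly one of the two links. Use the rule \emph{all} with $I=\{1\}$. The map $P\mapsto P_1$ still has image $S$, so the output is zero for that link and positive for the other. Strictness follows from Proposition~\ref{prop:torus}.

(ii) Take the same torus with all features equal to $1$, so that every GNN gives all nodes the same embedding. Let $u=(0,0)$, $a=(4,1)$ and $b=(3,2)$. Both $a$ and $b$ are at distance $5$ from $u$. There are $2\cdot5=10$ shortest paths from $u$ to $a$, since the four horizontal steps may go either way around the torus. There are also $\binom52=10$ from $u$ to $b$. Hence, under the rules \emph{all} and \emph{one}, SP4LP receives identical inputs for $(u,a)$ and $(u,b)$.

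The sets $S$ of vertical GDGNN for these links are, respectively,
\[
\{(1,0),(7,0),(0,1),(3,1),(5,1),(4,0)\}
\quad\text{and}\quad
\{(1,0),(0,1),(2,2),(3,1)\}.
\]
Their sizes differ, so the links are not automorphic. With $\h_w=1$ for all $w$, sum pooling returns $6$ and $4$ and separates them.
\end{proof}

\end{document}
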